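# OVERPARAMETERIZED KNOWLEDGE GRAPH EMBEDDING: A MAXIMUM-ENTROPY LIMIT AND OPTIMAL COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine what a maximum-likelihood knowledge graph embedding predicts when it has more parameters than there are facts. The model is regularized ComplEx, the ground truth is a sparse random graph obeying an unknown schema, and facts are missing completely at random. In every sufficiently large dimension, the predictions of every optimum converge to the solution of a finite maximum-entropy problem. This solution recovers almost all facts that follow from the data by two-variable rules. For symmetry, inversion and equivalence rules, the number of errors is asymptotically Bayes-optimal. Embeddings with far fewer parameters than facts do no better than the empty prediction.

## 1 INTRODUCTION

Kuželka & Wang (2019) asked why embeddings trained with log-loss can complete a knowledge graph whose facts are missing completely at random. They bounded the number of incorrectly predicted triples by a uniform convergence argument. Their bound is informative only when the embedding has far fewer parameters than the graph has facts.

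Successful embeddings often lie at the opposite extreme. Lacroix et al. (2018) reach a mean reciprocal rank of 0.95 on WN18 with more than a thousand real parameters per training fact. Most test facts of this benchmark can be obtained by reversing a training fact (Toutanova & Chen, 2015; Dettmers et al., 2018), so the embedding appears to discover inversion rules. Yet it has room to memorize the training graph, and the log-loss treats every missing fact as false. It is not clear why minimizing this loss should raise the scores of exactly those facts.

We give an answer for random graphs in which the individual facts are incompressible and only the rules connecting them can be learned.

**Main Technical Contributions** The main result, Theorem 4, identifies the limiting predictions of all near-optimal embeddings, with no upper limit on the dimension. Thresholding them gives an explicit closure of the observed graph under dependencies that the learner was never told about. For symmetry, inversion and equivalence, no method makes asymptotically fewer errors, even one that knows the rules (Theorem 5). The dimension we require is necessary up to a polylogarithmic factor (Theorem 6). With hinge loss and a weak penalty, the same model recovers almost none of this gain (Theorem 7).

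## 2 PRELIMINARIES

### 2.1 KNOWLEDGE GRAPHS AND PATTERNS

Let $\mathcal O$ be a set of $n$ objects and $\mathcal R$ a set of relations. A knowledge graph is a subset of $\mathcal T=\mathcal O\times\mathcal R\times\mathcal O$. Each relation $r$ has a formal inverse $r^-$, with $(r^-)^-=r$, and $(h,r^-,t)$ is another name for $(t,r,h)$. Relations and their inverses form the set $\mathcal A$ of *roles*.

The *pattern* of an ordered pair $(h,t)$ of distinct objects is the set $y$ of roles $r$ for which $(h,r,t)$ is in the graph. The pair $(t,h)$ then has pattern $y^-=\{r^-:r\in y\}$. Sets of roles are identified with their indicator vectors.

### 2.2 THE EMBEDDING MODEL

A ComplEx embedding $\mathbb X$ (Trouillon et al., 2016) assigns vectors $\mathbf x_h,\mathbf w_r\in\mathbb C^d$ to objects and relations. Its scores and probabilities are
$$\psi(h,r,t)=\operatorname{Re}\sum_{j=1}^d\overline{x_{hj}}\,w_{rj}\,x_{tj},\qquad p_{\mathbb X}(\tau)=\frac1{1+e^{-\psi(\tau)}}.$$
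Setting $\mathbf w_{r^-}=\overline{\mathbf w_r}$ makes the formula valid for all roles. We require $|w_{rj}|\le1$ throughout. Thus each coordinate $j$ selects a point of
$$W=\{w\in\mathbb C^{\mathcal A}:|w_r|\le1,\ w_{r^-}=\overline{w_r}\}.$$

## 3 LEARNING SETTING

**Definition 1** (Schema and data). *The objects are divided into $s$ types of size $N=n/s$. A schema gives a weight $\mu^*_{ab}(y)=\mu^*_{ba}(y^-)\ge0$ to each pair of types and each nonempty pattern. Let $q=\Delta/N$, where $\Delta$ is a degree parameter.*

*In the ground truth $\mathcal G^*$, a pair of distinct objects of types $(a,b)$ has pattern $y$ with probability $q\mu^*_{ab}(y)$, and otherwise has the empty pattern. Different unordered pairs are independent, and there are no loops. The observed graph $\mathcal G$ results from deleting each fact independently with probability $\delta\in(0,1)$.*

We assume that some weight is positive, and that the types form a connected graph when $a,b$ are joined whenever $\mu^*_{ab}\neq0$. A schema can express domains and ranges, unequal degrees, and any exact or probabilistic dependency among facts about the same two objects. Types of unequal size are obtained by using several identical types.

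The relations, the schema and $\delta$ are fixed, while $n\to\infty$ and
$$\ln^{60}n\le\Delta\le n/\ln^{60}n.$$
The exponent has not been optimized. "With high probability" means with probability $1-O(n^{-3})$. We write
$$m=N\Delta/2,\qquad L=\ln(1/q),$$
so that $|\mathcal G^*|=\Theta(m)$ with high probability and $L\to\infty$.

The learner sees $\mathcal G$ but neither the types nor the schema. With $Y_\tau=\mathbb 1(\tau\in\mathcal G)$ and a fixed $\kappa>0$, it minimizes the penalized negative log-likelihood
$$J(\mathbb X)=\sum_{\tau\in\mathcal T}\Big(\ln(1+e^{\psi(\tau)})-Y_\tau\psi(\tau)\Big)+\kappa\sqrt\Delta\sum_{h}\|\mathbf x_h\|^2 .$$
A *near-optimum* is an embedding within $\epsilon_nm$ of the infimum in its dimension, for an arbitrary fixed sequence $\epsilon_n\to0$.

A pair is *linked* if its observed pattern is nonempty. A nonempty pattern $y$ is observed with probability $q\mu_{ab}(y)$, where
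$$\mu_{ab}(y)=\sum_{y'\supseteq y}\mu^*_{ab}(y')(1-\delta)^{|y|}\delta^{|y'|-|y|}.$$
Put $\mu_{ab}=\sum_{y\ne\emptyset}\mu_{ab}(y)$ and $\kappa_0=\min\{\sqrt{\mu_{ab}}:\mu_{ab}>0\}$.

**Definition 2** (Closure). *Join two roles if they occur together in a pattern of positive weight, and call the connected components* classes. *Let $\mathcal A_{ab}$ be the set of roles occurring in patterns of positive weight for $(a,b)$. For every linked pair $(h,t)$ of types $(a,b)$ whose observed pattern lies in class $C$, the closure $\mathrm{cl}(\mathcal G)$ contains all $(h,r,t)$ with $r\in C\cap\mathcal A_{ab}$. It contains nothing else.*

Every true fact about a linked pair belongs to the closure.

**Example 1.** *Suppose MarriedTo is symmetric, ParentOf is the inverse of ChildOf, and no other roles co-occur. The classes are $\{MarriedTo,MarriedTo^-\}$, $\{ParentOf,ChildOf^-\}$ and $\{ParentOf^-,ChildOf\}$. Then $\mathrm{cl}(\mathcal G)$ is the deductive closure of $\mathcal G$ under the two rules.*

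## 4 INTUITION AND OUTLINE OF THE ARGUMENT

In a sparse graph, log-loss keeps typical scores near $-L$, so storing a fact means raising its score by about $L$. Doing this for $\Delta$ random neighbors turns out to require a squared norm of about $L\sqrt\Delta/2$.

Now suppose an object has $\Delta_1$ neighbors for which a symmetric relation was observed in one direction, and $\Delta_2$ for which it was observed in both. Storing the directions separately costs in proportion to $L\sqrt{\Delta_1+2\Delta_2}$. Storing each pair once costs in proportion to $L\sqrt{\Delta_1+\Delta_2}$. The second choice saves order $Lm$ in penalty. It also raises the missing reverse facts, but that adds only order $m$ to the loss. For roles that never co-occur there is no saving, and the loss keeps them apart.

To turn this into a proof, we compute the optimum of $J$ to within $o(m)$. The lower bound comes from a dual certificate whose feasibility is a statement about the largest eigenvalue of a random matrix. The upper bound builds an embedding from resolvents of matrices of the same kind. Since the bounds match, every near-optimum must reproduce the probabilities in the certificate.

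## 5 A MAXIMUM-ENTROPY PERSPECTIVE

Let $I$ be the set of *indices* $i=(a,b,y)$ with $\mu_i:=\mu_{ab}(y)>0$, and write $\bar i=(b,a,y^-)$. Each ordered linked pair has an index. Let $V$ be the space of families $z=(z_i)_{i\in I}$ with $z_i\in\mathbb R^{\mathcal A}$ and $z_{\bar i}(r^-)=z_i(r)$. We regard $z$ as a residual, that is, observation minus prediction, and define
$$\pi_i=y-z_i,\qquad \beta_{ab}=\sum_y\mu_{ab}(y)\,z_{aby}.$$

For $k\in\mathbb C^I$, let
$$S(k)_{ab}=\sum_y\mu_{ab}(y)|k_{aby}|^2,\qquad \nu(k)=\max_\rho\sum_a\sqrt{\rho_a\,(S(k)\rho)_a},$$
where $\rho$ ranges over probability vectors on the types. Then $\nu$ is a norm that depends only on the moduli $|k_i|$ and is nondecreasing in them. With $(z\cdot w)_i=\sum_rz_i(r)w_r$, we obtain a norm on $V$:
$$\|z\|=\max_{w\in W}\nu(z\cdot w).$$

**Definition 3** (Limit problem). *Let*
$$\mathcal K=\{z\in V:\ 0\le\pi_i(r)\le1,\ \ \beta_{ab}(r)\ge0,\ \ \|z\|\le\kappa\},$$
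$$M(z)=\sum_{i,r}\mu_iz_i(r),\qquad E(z)=\sum_{i,r}\mu_i\,\mathrm{ent}(\pi_i(r))+\sum_{a,b,r}\beta_{ab}(r)\big(1-\ln\beta_{ab}(r)\big),$$
*where $\mathrm{ent}$ is binary entropy in nats and $0\ln0=0$. Among the maximizers of $M$ on $\mathcal K$, let $z^*$ be the one maximizing $E$.*

The set $\mathcal K$ is compact and convex and contains $0$. Since $E$ is continuous and strictly concave, $z^*$ is well defined. It depends on neither $n$ nor $d$.

For $z\in\mathcal K$, set $p_z(h,r,t)=\pi_i(r)$ if $(h,t)$ is linked with index $i$, and $p_z(h,r,t)=0$ otherwise. We write $\pi^*$ and $p^*$ for these quantities at $z^*$.

## 6 MATCHING BOUNDS FOR LOG-LIKELIHOOD

The first bound charges an embedding for every deviation from $p_z$.

**Theorem 1.** *Fix $z\in\mathcal K$. With high probability, all embeddings of all dimensions satisfy*
$$J(\mathbb X)\ge m\big(LM(z)+E(z)-o(1)\big)+\sum_{\tau\in\mathcal T}\big(p_{\mathbb X}(\tau)-p_z(\tau)\big)^2 .$$

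The second shows that the first is tight at $z^*$.

**Theorem 2.** *With high probability, there is an embedding of dimension at most $\Delta\ln^4n$ with*
$$J(\mathbb X)\le m\big(LM(z^*)+E(z^*)+o(1)\big).$$

## 7 WHERE THE RULES COME FROM

Maximizing $M$ excludes predictions outside the class of the observed pattern. Within a class, co-occurrences leave slack in the norm constraint. Entropy has infinite slope at zero, so its maximizer uses this slack to give positive probability to every admissible role.

**Theorem 3.** *Let $0<\kappa<\kappa_0$, let $i=(a,b,y)\in I$, and let $C_i$ be the class containing $y$. Then $\pi_i^*(r)>0$ if and only if $r\in C_i\cap\mathcal A_{ab}$. In particular, the support of $p^*$ is $\mathrm{cl}(\mathcal G)$.*

## 8 COMBINING THE RESULTS

Let $\theta_0$ be the smallest positive entry of $\pi^*$, and let $\mathcal G_{\mathbb X,\theta}=\{\tau:p_{\mathbb X}(\tau)\ge\theta\}$ be the predicted graph.

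**Theorem 4.** *With high probability, every near-optimum $\mathbb X$ in every dimension $d\ge\Delta\ln^4n$ satisfies*
$$\sum_{\tau\in\mathcal T}\big(p_{\mathbb X}(\tau)-p^*(\tau)\big)^2=o(|\mathcal G^*|).$$
*If $\kappa<\kappa_0$ and $\theta\in(0,\theta_0)$ is fixed, it also satisfies*
$$|\mathcal G_{\mathbb X,\theta}\,\triangle\,\mathrm{cl}(\mathcal G)|=o(|\mathcal G^*|).$$

*Proof.* Theorem 2 extends to larger dimensions by padding with zeros. Comparing it with Theorem 1 at $z^*$ gives the first claim. By Theorem 3, each triple in the symmetric difference contributes at least $\min(\theta,\theta_0-\theta)^2$ to the sum. $\square$

The sum runs over all $n^2|\mathcal R|$ triples, yet it is small compared with the number of true facts.

**Remark 1.** *Kuželka & Wang (2019) maximize the likelihood over a bounded domain, without a penalty. For $s=1$, Theorem 4 also holds for that estimator, with the constraint $\|\mathbf x_h\|^2\le B_n$ for a suitable deterministic $B_n$ depending on $\kappa$. This is proved at the end of Appendix C.*

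## 9 THE BAYES-OPTIMAL CASES

Call a schema *exact* if each pattern with $\mu^*_{ab}(y)>0$ equals $C\cap\mathcal A_{ab}$ for some class $C$. This covers independent base facts closed under any combination of symmetry, inversion and equivalence rules. The *Bayes risk* is the smallest expected number of incorrectly predicted triples among all methods that are given $\mathcal G$, $\delta$, $\Delta$, the types and the schema.

**Theorem 5.** *Let $\mathbb X$ be any near-optimum of dimension $d\ge\Delta\ln^4n$.*

1. *If the schema is exact, $\kappa<\kappa_0$ and $\theta\in(0,\theta_0)$, then $\mathbb E|\mathcal G_{\mathbb X,\theta}\triangle\mathcal G^*|$ and the Bayes risk both equal*
$$m\sum_{a,b,y}\mu^*_{ab}(y)\,|y|\,\delta^{|y|}+o(m).$$
2. *Suppose $s=1$ and every class has at most two roles, with arbitrary weights. For every sufficiently small $\kappa$, there are fixed thresholds, one per relation, with which $\mathbb X$ attains the Bayes risk up to $o(m)$.*

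The second part includes one-way implications and rules that hold only with some probability.

**Example 2.** *Take one type and one symmetric relation, with weight $1/(1-\delta^2)$, so that $\kappa_0=1$. For every $\kappa\in(0,1)$, the embedding makes $(\delta^2+o(1))|\mathcal G^*|$ errors. Returning the training graph gives $(\delta+o(1))|\mathcal G^*|$.*

*The probabilities can be computed. By Appendix D, the entries of each $z_i^*$ sum to $\kappa$. The residual is therefore $(\kappa/2,\kappa/2)$ when both directions are observed, and $(\kappa+\alpha,-\alpha)$ when one is. By identity (6), the norm constraint becomes $8\delta\alpha(\kappa+\alpha)\le(1-\delta)\kappa^2$. Maximizing $\mathrm{ent}(\alpha)+\mathrm{ent}(\kappa+\alpha)$ shows that a missing reverse fact receives probability*
$$\alpha=\frac12\min\left\{1-\kappa,\ \kappa\left(\sqrt{\frac{1+\delta}{2\delta}}-1\right)\right\}.$$
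*For $\delta=0.1$ and $\kappa=1/2$, the missing fact and its observed reverse both receive probability $1/4$.*

## 10 DIMENSION AND LOSS IN VIEW OF THE RESULTS

### 10.1 DIMENSION

**Theorem 6.** *If $d=o(\Delta)$, then with high probability every embedding of dimension $d$, with every threshold, makes at least $(1-o(1))|\mathcal G^*|$ errors. This holds even for embeddings chosen with knowledge of $\mathcal G^*$.*

The error bound of Kuželka & Wang (2019) contains a term of order at least $\sqrt{|\mathcal G^*|\,nd\ln n}$, so it is informative only for $d=o(\Delta)$. On the present graphs, all successful embeddings lie outside that range.

### 10.2 LOSS FUNCTIONS

Trouillon & Nickel (2017) observed that margin-based training overfits more than log-loss, and Kuželka & Wang (2019) left a theoretical comparison open. We obtain a separation for the pointwise hinge loss
$$\sum_{\tau\in\mathcal G}(1-\psi(\tau))_++\sum_{\tau\notin\mathcal G}(1+\psi(\tau))_+ .$$

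**Theorem 7.** *In Example 2, let $\delta\le1/40$, $\kappa<1$ and $d>n^2$, and replace the log-loss in $J$ by the hinge loss. With high probability, every minimizer, with every score threshold, makes at least $(\delta-4\kappa^2-o(1))|\mathcal G^*|$ errors.*

When $\kappa^2\ll\delta$, changing only the loss thus moves the error rate from $\delta^2$ to at least about $\delta$. Pairwise margin losses with negative sampling are not covered.

## 11 RELATED WORK

The closest work is Kuželka & Wang (2019), from which we take the missingness model, the likelihood and the error measure. Later guarantees include the PAC-Bayesian bounds of Lee et al. (2024) and the regression bounds of Liu et al. (2024) and Zhang et al. (2026). These control the risk through model complexity and do not identify the predictions of an embedding that can memorize its sample. Davison & Austern (2021) and Davison (2022) derive limits for node embeddings of graphs with one relation. Their limits depend on latent vertex features, whereas ours also depends on the facts observed about each pair. Kuželka & Davis (2019) analyze completion with Markov logic networks, where the rules are supplied.

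Work on inference patterns mainly asks which rules an embedding can represent (Kazemi & Poole, 2018; Gutiérrez-Basulto & Schockaert, 2018; Sun et al., 2019). Douglas et al. (2021) question empirically whether trained models use such rules. Kim & Kim (2026) study how embeddings extend rules beyond their evidence. Theorem 3 exhibits a precise form of this, since the support of $p^*$ treats every co-occurrence as an equivalence. Zhu et al. (2024) and Ma et al. (2026) study the reversal of facts in simplified language models.

Several ingredients of the proof are established ideas. The duality between regularized likelihood and constrained entropy is developed by Dudík et al. (2007). Norm penalties are known to encourage shared features across tasks (Argyriou et al., 2008). Montanari & Sen (2016) use the spectral edge to evaluate semidefinite programs on random graphs. Our resolvent estimate follows the Schur complement method for local laws (Erdős et al., 2013; Ajanki et al., 2017). Theorem 6 uses a standard count of sign patterns.

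## 12 CONCLUSIONS

On the graphs studied here, maximum likelihood learns rules because facts that occur together are cheaper to store together. This persists in arbitrarily large dimension and gives Bayes-optimal completion for exact schemas. The results are asymptotic, assume a fixed schema, and describe the optimum rather than a training algorithm. Bounded degrees, rules with three variables, ranking metrics and other penalties remain open.

## A USEFUL ESTIMATES

Throughout the appendix, $\ell=\ln n$ and $\eta=\ell^{-5}$. Constants may depend on the schema, $\delta$ and $\kappa$. Matrix norms are operator norms. Each basic probabilistic estimate fails with probability $O(n^{-20})$ and is used $O(n^4)$ times, so we leave the union bounds implicit.

By Chernoff's inequality, with high probability,
$$\#\{\text{ordered pairs with index }i\}=2m\mu_i\big(1+O(N^{-1/2})\big).\tag{1}$$

The next lemma is the sharp matrix concentration theorem of Brailovskaya & van Handel (2024, Section 2.3), combined with the formula of Lehner (1999) restricted to diagonal matrices.

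**Lemma 8.** *Let $H$ be an $n\times n$ Hermitian matrix with zero diagonal and independent centered entries above it. Suppose $|H_{ht}|\le B$, $\mathbb E|H_{ht}|^2\le v^2$ and $\sum_t\mathbb E|H_{ht}|^2\le\sigma^2$. There is a universal $C$ such that, for every $u\ge0$, with probability at least $1-2ne^{-u}$,*
$$\|H\|\le\inf_{g>0}\max_h\Big(\frac1{g_h}+\sum_t\mathbb E|H_{ht}|^2g_t\Big)+C\big(\sqrt{v\sigma}\,\ell^{3/4}+v\sqrt u+B^{1/3}\sigma^{2/3}u^{2/3}+Bu\big).$$

**Lemma 9.** *For every nonzero symmetric matrix $S$ with nonnegative entries,*
$$\min_{g>0}\max_a\big(1/g_a+(Sg)_a\big)=2\max_\rho\sum_a\sqrt{\rho_a(S\rho)_a}.\tag{2}$$
*If $|k_{\bar i}|=|k_i|$ for all $i$, then $\nu(k)^2\ge S(k)_{ab}$ for all $a,b$. If also every $k_i\neq0$, then increasing any of the moduli $|k_i|$ strictly increases $\nu$.*

*Proof.* Apply the minimax theorem to $\sum_a(\rho_a/g_a+g_a(S\rho)_a)$ and minimize each term. This gives (2) with an infimum. Along a minimizing sequence, each $g_a$ is bounded away from zero. It is also bounded above unless row $a$ of $S$ vanishes, in which case it can be replaced by a large constant. So the infimum is attained.

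The second claim follows by taking $\rho$ uniform on $\{a,b\}$.

For the last claim it suffices to show that a maximizing $\rho$ is positive. Otherwise, connectivity of the types gives $a$ with $\rho_a=0<(S(k)\rho)_a$. Moving a fraction $\epsilon$ of the mass to $a$ gains order $\sqrt\epsilon$ and loses $O(\epsilon)$, a contradiction. $\square$

For $k\in\mathbb C^I$ with $k_{\bar i}=\overline{k_i}$, define a Hermitian matrix with zero diagonal by
$$\sqrt\Delta\,H[k]_{ht}=\begin{cases}k_i,&(h,t)\text{ linked with index }i,\\[2pt] -\dfrac{q\sum_y\mu_{ab}(y)k_{aby}}{1-q\mu_{ab}},&(h,t)\text{ unlinked, of types }(a,b).\end{cases}$$
Its entries above the diagonal are independent and centered.

**Lemma 10.** *For each such deterministic $k$, we have $\|H[k]\|\le(2+\eta/2)\nu(k)$ with probability $1-O(n^{-20})$, uniformly in $k$.*

*Proof.* By scaling, assume $\nu(k)=1$. The entries are $O(\Delta^{-1/2})$ and have variances $(S(k)_{ab}+O(q))/N$. Apply Lemma 8 with $u=21\ell$ and $g$ constant on types. By (2), the first term is at most $2+O(\sqrt q)$. The remaining terms are $O(N^{-1/4}\ell^{3/4}+\Delta^{-1/6}\ell^{2/3})$. Both errors are $o(\eta)$. $\square$

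## B PROOF OF THEOREM 1

Put $z'=(1-\eta)z\in\mathcal K$, with associated quantities $\beta'_{ab}$. Define a residual $Z$ on $\mathcal T$ as follows. Set $Z_{(h,r,t)}=z'_i(r)$ on linked pairs with index $i$. Set $Z_{(h,r,t)}=-q\beta'_{ab}(r)/(1-q\mu_{ab})$ on unlinked pairs of types $(a,b)$, and $Z=0$ on loops. For large $n$, the numbers $p_\tau=Y_\tau-Z_\tau$ lie in $[0,1]$.

Writing $\mathrm{kl}$ for Bernoulli relative entropy, we have
$$\ln(1+e^{\psi(\tau)})-Y_\tau\psi(\tau)=\mathrm{ent}(p_\tau)+\mathrm{kl}\big(p_\tau\|p_{\mathbb X}(\tau)\big)-Z_\tau\psi(\tau).$$
Let $x^j\in\mathbb C^n$ and $w^j\in W$ be the $j$-th coordinates of the embedding. Summing over triples, each of which has two names, gives
$$J(\mathbb X)=\sum_\tau\mathrm{ent}(p_\tau)+\sum_\tau\mathrm{kl}\big(p_\tau\|p_{\mathbb X}(\tau)\big)+\frac{\sqrt\Delta}2\sum_j(x^j)^*\big(2\kappa-H[z'\cdot w^j]\big)x^j.\tag{3}$$

*The last term.* A product of regular polygons gives a set $W_0\subset W$ of polylogarithmic size whose convex hull contains $(1-\eta/2)W$. Apply Lemma 10 to $z'\cdot w$ for each $w\in W_0$. Since $H[z'\cdot w]$ is real-linear in $w$,
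$$\sup_{w\in W}\|H[z'\cdot w]\|\le\frac{(2+\eta/2)(1-\eta)\kappa}{1-\eta/2}\le2\kappa.\tag{4}$$
Thus the last term of (3) is nonnegative in every dimension.

*The first term.* There are $N^2(1+O(q))$ ordered unlinked pairs for each pair of types. Using (1) and $\mathrm{ent}(x)=x(1-\ln x)+O(x^2)$,
$$\sum_\tau\mathrm{ent}(p_\tau)=m\big(LM(z')+E(z')+o(1)\big)=m\big(LM(z)+E(z)+o(1)\big),$$
because $qL\to0$, $\eta L\to0$ and $E$ is continuous.

*The middle term.* Pinsker's inequality gives
$$\mathrm{kl}\big(p_\tau\|p_{\mathbb X}(\tau)\big)\ge2\big(p_{\mathbb X}(\tau)-p_\tau\big)^2\ge\big(p_{\mathbb X}(\tau)-p_z(\tau)\big)^2-2\big(p_\tau-p_z(\tau)\big)^2.$$
Finally, $\sum_\tau(p_\tau-p_z(\tau))^2=O(m\eta^2+N^2q^2)=o(m)$. $\square$

## C PROOF OF THEOREM 2

Equip $V$ with the inner product $\langle z,\phi\rangle=\sum_{i,r}\mu_iz_i(r)\phi_i(r)$, and let $\|\cdot\|_*$ be the dual norm. An embedding *stores* $\phi\in V$ with error $\epsilon$ if $|\psi(h,r,t)-\phi_i(r)|\le\epsilon$ on every linked pair with index $i$, and $|\psi(h,r,t)|\le\epsilon$ on every unlinked pair of distinct objects.

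Lemmas 11–13 show that $\|\phi\|_*$ governs the cost of storing $\phi$. Lemma 14 chooses $\phi$.

**Lemma 11.** *Let $H=H[k]$ with $\nu(k)=1$, let $S=S(k)$, and let $\zeta\in\{2+\eta,2+2\eta\}$. Put $\Gamma=(\zeta-H)^{-1}$, and let $g_a$ be the average of $\Gamma_{hh}$ over type $a$. With high probability, $1/5\le g_a\le2/\eta$, and for all $h\ne t$ of types $a,b$,*
$$1/g_a+(Sg)_a=\zeta+O(\ell^{-24}),\tag{5}$$
$$\Gamma_{hh}=g_a+O(\ell^{-14}),\qquad\Gamma_{ht}=g_ag_bH_{ht}+O(\ell^{-9}\Delta^{-1/2}).$$

*Proof.* By Lemma 10, the eigenvalues of $\Gamma$ lie in $[1/5,2/\eta]$. The same holds for the resolvent $\Gamma^U$ of the matrix with the rows and columns in $U$ removed. Every row of $H$ has norm at most $3$.

*Bilinear forms.* If $\xi$ consists of independent entries of $H$ and $v$ is fixed, Bernstein's inequality gives
$$|\xi^\top v|\le C\ell\big(\|v\|_2N^{-1/2}+\|v\|_\infty\Delta^{-1/2}\big).$$
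Let $\xi,\xi'$ be parts of rows or columns of $H$, and let $A$ be a matrix with $\|A\|\le2/\eta$, the three being independent. Applying the inequality to each row of $A$ gives $\|A\xi'\|_\infty=O(\ell^6\Delta^{-1/2})$. Also $\|A\xi'\|_2\le6/\eta$ whenever $\|\xi'\|\le3$. A second application, conditional on $A$ and $\xi'$, gives
$$|\xi^\top A\xi'|=O\big(\ell^7(N^{-1/2}+\Delta^{-1})\big)=O(\ell^{-23}\Delta^{-1/2}).$$
We use this with $A$ built from $\Gamma^U$, replaced by zero if the corresponding submatrix of $H$ has norm above $2+\eta/2$. This preserves independence.

*Diagonal entries.* The Schur complement formula reads
$$1/\Gamma_{hh}=\zeta-\sum_{o,o'\ne h}H_{ho}\Gamma^{\{h\}}_{oo'}H_{o'h}.$$
Label the objects by binary strings of length $O(\ell)$. Group the terms with $o\ne o'$ by the first position where the labels differ and by the bit of $o$ there. Each group is a bilinear form in disjoint sets of entries. Its matrix is block diagonal, with blocks that are submatrices of $\Gamma^{\{h\}}$. Together these terms contribute $O(\ell^{-22}\Delta^{-1/2})$.

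By Bernstein's inequality, the terms with $o=o'$ sum to
$$\sum_o\mathbb E|H_{ho}|^2\,\Gamma^{\{h\}}_{oo}+O(\ell^6\Delta^{-1/2}).$$
Moreover,
$$\sum_{o\ne h}\big|\Gamma_{oo}-\Gamma^{\{h\}}_{oo}\big|=\sum_{o\ne h}\frac{|\Gamma_{oh}|^2}{\Gamma_{hh}}\le\|\Gamma\|.$$
Therefore $1/\Gamma_{hh}=\zeta-(Sg)_a+O(\ell^{-24})$. Since $g_a$ lies between the extreme values of $\Gamma_{hh}$ in type $a$, this proves (5). It also gives $|\Gamma_{hh}-g_a|=O(\eta^{-2}\ell^{-24})$.

*Off-diagonal entries.* The Schur complement for $U=\{h,t\}$ gives
$$\Gamma_{ht}=\big(\Gamma_{hh}\Gamma_{tt}-|\Gamma_{ht}|^2\big)\Big(H_{ht}+\sum_{o,o'\notin U}H_{ho}\Gamma^U_{oo'}H_{o't}\Big).$$
The sum is $O(\ell^{-23}\Delta^{-1/2})$, and the first factor lies in $[0,4\eta^{-2}]$. Hence $|\Gamma_{ht}|^2=O(\ell^{20}/\Delta)$, so the first factor equals $g_ag_b+O(\ell^{-9})$. The claim follows. $\square$

**Lemma 12.** *Let $z\in V$ be deterministic with $\|z\|=1$. With high probability there is $\phi\in V$, with entries $O(1/\eta)$, such that*
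$$\langle z,\phi\rangle\ge2-O(\eta^{1/4}),$$
*and there is an embedding that stores $\phi$ with error $O(\ell^{-6})$. This embedding uses the same $w\in W$ in all coordinates, and satisfies $\sum_h\|\mathbf x_h\|^2=N\sqrt\Delta$ and $\max_h\|\mathbf x_h\|^2\le(1+O(\ell^{-11}))\sqrt\Delta$.*

*Proof.* Choose $w$ such that $k=z\cdot w$ has $\nu(k)=1$. Let $\Gamma,g$ and $\Gamma',g'$ be given by Lemma 11 at $2+\eta$ and $2+2\eta$, respectively. Put $D=g-g'$ and $|D|=\sum_aD_a$. Since $\Gamma-\Gamma'=\eta\Gamma\Gamma'\succeq\eta\Gamma'^2$, we have $D_a\ge\eta g_a'^2$.

We first bound $|D|$ from below. The map $F(g)_a=1/g_a+(Sg)_a$ has bounded second derivatives on $[1/5,\infty)^s$. By (5), for every $a$,
$$F(g'+3D)_a=F(g')_a+3\big(F(g)_a-F(g')_a\big)+O(|D|^2)=2-\eta+O(|D|^2+\ell^{-24}).$$
By (2), the left side is at least $2$ for some $a$. Thus $|D|\ge c\sqrt\eta$.

Factor the positive semidefinite matrix $K=\sqrt\Delta\,(\Gamma-\Gamma')/|D|$ as $K_{ht}=\sum_jx_{hj}\overline{x_{tj}}$, and use $w$ in every coordinate. Then $\psi(h,r,t)=\operatorname{Re}(w_r\overline{K_{ht}})$. Lemma 11 gives the stated norms, and shows that the embedding stores
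$$\phi_i(r)=\gamma_{ab}\operatorname{Re}(w_r\overline{k_i}),\qquad\gamma_{ab}=\frac{g_ag_b-g_a'g_b'}{|D|}=O(1/\eta),$$
with error $O(\ell^{-9}/\sqrt\eta+q/\eta)=O(\ell^{-6})$.

Multiply (5) by $g_a$ and sum over $a$. Do the same for $g'$ and subtract. This gives
$$\langle z,\phi\rangle=\sum_{a,b}S_{ab}\gamma_{ab}=2+\eta-\frac{\eta\sum_ag_a'+O(\ell^{-19})}{|D|}.$$
Since $\eta g'_a\le\sqrt{\eta|D|}$ and $|D|\ge c\sqrt\eta$, the fraction is $O(\eta^{1/4})$. $\square$

**Lemma 13.** *Let $\phi\in V$ have entries $O(\ell)$. With high probability, some embedding of dimension at most $\Delta\ell^4/2$ stores $\phi$ with error $O(\ell^{-1/2})$, and both $\frac1N\sum_h\|\mathbf x_h\|^2$ and $\max_h\|\mathbf x_h\|^2$ are at most*
$$\sqrt\Delta\,\big(\|\phi\|_*/2+O(\ell^{-1/4})\big).$$

*Proof.* Apply Lemma 12 to every point of an $\eta^2$-net of the unit sphere of $V$, which has polylogarithmic size. The resulting vectors $\phi^l$ have entries $O(1/\eta)$. Hence, for some $\epsilon=O(\ell^{-5/4})$,
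$$\max_l\langle z,\phi^l\rangle\ge(2-\epsilon)\|z\|\quad\text{for all }z\in V.$$
By separation, their convex hull contains the dual ball of radius $2-\epsilon$. Carathéodory's theorem gives $\phi=\sum_l\alpha_l\phi^l$ with at most $\dim V+1$ nonzero terms, where $\alpha_l\ge0$ and $\sum_l\alpha_l=\|\phi\|_*/(2-\epsilon)$.

Scale the object vectors of the $l$-th embedding by $\sqrt{\alpha_l}$ and concatenate. The result stores $\phi$ with error $O(\ell^{-5})$ and has the required norms.

Within each of these $O(1)$ blocks, the scores depend on the object vectors only through their Hermitian inner products. Apply a Johnson–Lindenstrauss map to the $2n$ real and imaginary parts in each block, with target dimension $d'=\lfloor\Delta\ell^4/(2\dim V+2)\rfloor$. Squared norms are $O(\ell\sqrt\Delta)$, so every inner product changes by
$$O\big(\ell\sqrt\Delta\cdot\sqrt{\ell/d'}\big)=O(\ell^{-1/2}).\qquad\square$$

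**Lemma 14.** *There are deterministic $u\in V$ and numbers $v_{ab}(r)=v_{ba}(r^-)$, all $O(L)$ in absolute value and with $v$ bounded above by a constant, such that $\phi_i(r)=u_i(r)-v_{ab}(r)+L$ satisfies*
$$P:=\sum_{i,r}\mu_i\big(\ln(1+e^{u_i(r)})-y(r)u_i(r)\big)+\sum_{a,b,r}e^{v_{ab}(r)}+\kappa\|\phi\|_*\le LM(z^*)+E(z^*)+o(1).$$

*Proof.* For $\|z\|\le\kappa$, measure the violation of the linear constraints of $\mathcal K$ by
$$\mathrm{viol}(z)=\sum_{i,r}\mu_i\operatorname{dist}(\pi_i(r),[0,1])+\sum_{a,b,r}\max(0,-\beta_{ab}(r)).$$
The distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining inequalities (Hoffman, 1952). Our polyhedron contains $0$, so shrinking its nearest point into the ball gives a point of $\mathcal K$ within $O(\mathrm{viol}(z))$ of $z$. Consequently, for a large constant $B$, the continuous function
$$G(z)=M(z^*)-M(z)+B\,\mathrm{viol}(z)$$
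is at least $\mathrm{viol}(z)$ on the ball. It vanishes exactly at the maximizers of $M$ in $\mathcal K$.

Minimize $P$ over $|u_i(r)|\le BL$ and $-BL\le v_{ab}(r)\le B'$, where $e^{B'}$ exceeds every $\beta_{ab}(r)$ on the ball. Write $\kappa\|\phi\|_*=\max_{\|z\|\le\kappa}\langle z,\phi\rangle$. The minimax theorem gives
$$\min P=\max_{\|z\|\le\kappa}\Big[LM(z)+\sum_{i,r}\mu_i\min_u\big(\ln(1+e^u)-\pi_i(r)u\big)+\sum_{a,b,r}\min_v\big(e^v-\beta_{ab}(r)v\big)\Big].$$
The scalar minima are over the same intervals, and their minimizers automatically have the required symmetries.

If $\pi\in[0,1]$, the first scalar minimum is at most $\mathrm{ent}(\pi)+o(1)$, uniformly in $\pi$. Otherwise an endpoint gives at most $-BL\operatorname{dist}(\pi,[0,1])+o(1)$. Likewise, the second is at most $\beta(1-\ln\beta)+o(1)$ for $\beta\ge0$, and at most $-BL|\beta|+o(1)$ for $\beta<0$.

Let $\widetilde E$ be the continuous extension of $E$ obtained by clipping $\pi$ to $[0,1]$ and $\beta$ to $[0,\infty)$. We have shown that
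$$\min P\le LM(z^*)+\max_{\|z\|\le\kappa}\big(\widetilde E(z)-LG(z)\big)+o(1).$$
By compactness, the maximum tends to $\max_{G=0}E=E(z^*)$ as $L\to\infty$. $\square$

*Proof of Theorem 2.* Take $u,v,\phi$ from Lemma 14 and store $\phi$ by Lemma 13. We append coordinates that add $v_{ab}(r)-L$ to the score of every triple with relation $r$ and types $(a,b)$.

For a fixed $r\in\mathcal R$, these numbers form a real $s\times s$ matrix $\Theta$. Write $\Theta=A+\mathrm iA'$ with the Hermitian matrices $A=(\Theta+\Theta^\top)/2$ and $A'=(\Theta-\Theta^\top)/(2\mathrm i)$. Each rank-one term of their spectral decompositions is realized by one coordinate. In it, the object entries depend only on the type, $w_r\in\{\pm1,\pm\mathrm i\}$, and the other relations have entry zero. In total this adds $O(1)$ dimensions and $O(L)$ to each $\|\mathbf x_h\|^2$.

The scores are now $u_i(r)+o(1)$ on linked pairs and $v_{ab}(r)-L+o(1)$ on unlinked pairs, uniformly. The contributions to $J$ are as follows.

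- By (1), and because log-loss is 1-Lipschitz, linked pairs contribute $m$ times the first sum in $P$, up to $o(m)$.
- Since $\ln(1+e^x)\le e^x$ and $v$ is bounded above, unlinked pairs contribute at most $m\sum e^{v_{ab}(r)}+o(m)$.
- Since $|\psi(h,r,h)|\le\|\mathbf x_h\|^2$, loops contribute $O(n\ell\sqrt\Delta)=o(m)$.
- The penalty is at most $m\kappa\|\phi\|_*+o(m)$.

Hence $J\le m(P+o(1))$, as required. $\square$

*Proof of Remark 1.* Let $s=1$ and $B_n=\sqrt\Delta(\|\phi\|_*/2+\ell^{-1/8})$, with $\phi$ from Lemma 14. The embedding just constructed satisfies the constraint, so a constrained likelihood maximizer has no larger loss. Its penalty is at most $\kappa\sqrt\Delta\,nB_n=m\kappa\|\phi\|_*+o(m)$. It therefore satisfies the bound of Theorem 2, and the proof of Theorem 4 applies. $\square$

## D PROOF OF THEOREM 3

**A scalar relaxation.** Let $M_0>0$ be the maximum of $\sum_i\mu_ik_i$ over real $k$ with $k_{\bar i}=k_i$ and $\nu(k)\le\kappa$. Let $k$ be a maximizer. We claim that $0<k_i<1$ for all $i$.

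Taking absolute values shows that $k\ge0$. Suppose $k_i=0$, and raise $k_i$ and $k_{\bar i}$ to $\epsilon$. Testing (2) with the previous minimizing $g$ shows that $\nu$ increases by $O(\epsilon^2)$, while the objective increases by at least $\mu_i\epsilon$. Rescaling then gives a better feasible point, which is impossible.

Next, replace the $k_{aby}$ by their $\mu$-weighted root mean square over $y$. This preserves $S(k)$, and improves the objective unless $k_{aby}$ is already constant in $y$. So it is constant, and Lemma 9 gives $k_{aby}\le\kappa/\sqrt{\mu_{ab}}<1$. This proves the claim.

Define $z^0_i=k_i\,y/|y|$. It satisfies the linear constraints, and $|(z^0\cdot w)_i|\le k_i$ for all $w\in W$. Thus $z^0\in\mathcal K$ and $M(z^0)=M_0$.

**No probability outside the closure.** Take $z\in\mathcal K$ and put $\tilde k_i=\sum_{r\in C_i}z_i(r)$. Inversion permutes the classes. Choose a random $w\in W$ that is constant on classes, independently for each set $\{C,C^-\}$. Take $w_C$ uniform on $\{\pm1\}$ if $C=C^-$, and uniform on the unit circle otherwise.

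Then $\mathbb E[\overline{w_C}w_{C'}]=0$ for $C\ne C'$, so $\tilde k_i=\mathbb E[\overline{w_{C_i}}(z\cdot w)_i]$. Since $\nu$ is convex and depends only on moduli, $\nu(\tilde k)\le\kappa$. Therefore
$$M(z)=\sum_i\mu_i\tilde k_i-\sum_i\mu_i\sum_{r\notin C_i}\pi_i(r)\le M_0.$$
Equality holds at $z^*$. Hence its $\tilde k$ maximizes the relaxation, and $\pi^*_i(r)=0$ for $r\notin C_i$.

If $r\notin\mathcal A_{ab}$, then $z^*_{aby}(r)=-\pi^*_{aby}(r)\le0$ for every $y$. The constraint $\beta_{ab}(r)\ge0$ forces all these numbers to vanish.

**A maximizer of $M$ that is positive on the closure.** Put $c_i=C_i\cap\mathcal A_{ab}$ and
$$z_i^\epsilon=k_i\Big((1+\epsilon)\frac y{|y|}-\epsilon\frac{c_i}{|c_i|}\Big).$$
Then $M(z^\epsilon)=M_0$. For small $\epsilon>0$, the associated probabilities lie in $(0,1)$ on $c_i$ and vanish elsewhere. The constraints on $\beta$ hold because, at $z^0$, they are strict for every $r\in\mathcal A_{ab}$.

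It remains to prove $\nu(z^\epsilon\cdot w)\le\kappa$. By convexity we may assume $|w_r|=1$ for all $r$. For a real vector $f$,
$$\Big|\sum_rf_rw_r\Big|^2=\Big(\sum_rf_r\Big)^2-\frac12\sum_{r,r'}f_rf_{r'}|w_r-w_{r'}|^2.\tag{6}$$
Let $\lambda\in[0,1]$ be the maximum of $|w_r-w_{r'}|^2/4$ over roles lying in a common pattern of $I$, and let it be attained at index $i_0$. Within any class, $|w_r-w_{r'}|^2\le4|\mathcal A|^2\lambda$.

Apply (6) to $f=z_i^\epsilon/k_i$, whose entries sum to one. At $\epsilon=0$ the subtracted term is nonnegative for every $i$, and is at least $4\lambda/|\mathcal A|^2$ for $i\in\{i_0,\bar i_0\}$. Passing to $\epsilon>0$ changes it by $O(\epsilon\lambda)$. Using $\sqrt{1+x}\le1+x/2$, we obtain
$$|(z^\epsilon\cdot w)_i|\le(1-\lambda)k_i+\lambda k_i',\qquad k'_i=k_i\Big(1+C\epsilon-\frac2{|\mathcal A|^2}\mathbb 1(i\in\{i_0,\bar i_0\})\Big),$$
where $C$ does not depend on $w$.

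At $\epsilon=0$ the vector $k'$ is positive, since $|\mathcal A|\ge2$, so Lemma 9 gives $\nu(k')<\nu(k)\le\kappa$. There are finitely many choices of $i_0$. Hence one sufficiently small $\epsilon>0$ gives $\nu(k')\le\kappa$ for all of them. Monotonicity and convexity of $\nu$ now yield $z^\epsilon\in\mathcal K$.

**Positivity at $z^*$.** Suppose $\pi_i^*(r)=0$ for some $r\in c_i$. The points $(1-\alpha)z^*+\alpha z^\epsilon$ all maximize $M$. As $\alpha\downarrow0$, the term of $E$ belonging to $(i,r)$ gains order $\alpha\ln(1/\alpha)$. Every other term is bounded and concave, so it loses at most $O(\alpha)$. This contradicts the definition of $z^*$. $\square$

## E PROOF OF THEOREM 5

The Bayes predictor accepts a triple when its conditional probability of being true exceeds $1/2$. On an unlinked pair this probability is $O(q)$. For loops, and for triples on linked pairs outside the closure, it is zero. So for large $n$ the Bayes predictor accepts only triples of $\mathrm{cl}(\mathcal G)$.

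For an exact schema, $\mathrm{cl}(\mathcal G)\subseteq\mathcal G^*$, so the Bayes predictor is $\mathrm{cl}(\mathcal G)$. Its errors are the facts whose whole pattern was deleted. Their expected number is $m\sum\mu^*_{ab}(y)|y|\delta^{|y|}+o(m)$. Theorem 4 now proves part 1, since its failure event contributes $O(n^2\cdot n^{-3})$ to the expectation.

In part 2, an unobserved triple $(h,r,t)$ of the closure lies on a pair with pattern $\{r'\}$, where $r'$ is the other role in the class of $r$. For fixed $r$, all such triples have the same conditional probability. For each relation, the Bayes predictor therefore accepts either the whole closure or only the observed facts.

Since $\|z^*\|\le\kappa$, taking $\kappa$ small makes $p^*>2/3$ on observed triples and $p^*<1/3$ elsewhere. By Theorem 4, the thresholds $\theta_0/2$ and $1/2$ realize the two choices up to $o(m)$ triples. $\square$

## F PROOF OF THEOREM 6

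A family of $T$ real polynomials of degree at most three in $D\le T$ variables has at most $(24eT/D)^D$ sign patterns in $\{-,0,+\}^T$ (Warren, 1968; Pollack & Roy, 1993). Apply this to the scores minus a score threshold, with $T=n^2|\mathcal R|$ and $D=2d(n+|\mathcal R|)+1=o(m)$. The logarithm of the number of possible predicted graphs is at most
$$D\big(L+\ln(m/D)+O(1)\big)=o(mL).$$

Fix $\epsilon>0$, and choose a constant $C$ such that $2|\mathcal G^*|\le Cm$ with high probability. A fixed graph with at most $Cm$ triples touches at most $Cm$ unordered pairs. Each of these carries a true fact independently with probability $O(q)$. The probability that at least $\epsilon m$ of them do so is at most
$$\big(O(q/\epsilon)\big)^{\epsilon m}=e^{-(1-o(1))\epsilon mL}.$$
By a union bound, every predicted graph of size at most $Cm$ contains at most $|\mathcal A|\epsilon m$ true facts. Every larger one contains at least $|\mathcal G^*|$ false triples. Letting $\epsilon$ tend to zero slowly proves the theorem. $\square$

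## G PROOF OF THEOREM 7

There is one relation, so scores and residuals are $n\times n$ matrices. The pairs $(\psi,\sum_h\|\mathbf x_h\|^2)$ realized by embeddings of any dimension form the convex cone generated by one-dimensional embeddings. By Carathéodory's theorem, dimension $n^2+1$ realizes the whole cone.

The hinge loss is the maximum of $\sum_\tau(|Z_\tau|-Z_\tau\psi(\tau))$ over matrices $Z$ with entries in $[0,1]$ on $\mathcal G$ and in $[-1,0]$ elsewhere. By the minimax theorem, the optimal value is the maximum of $\sum_\tau|Z_\tau|$ over such matrices subject to
$$wZ+\overline wZ^\top\preceq2\kappa\sqrt\Delta\quad\text{for all complex }|w|\le1.$$
Let $Z$ be a maximizer. It forms a saddle point with every minimizing embedding. On unobserved triples, it follows that
$$Z_\tau<0\ \Rightarrow\ \psi(\tau)\ge-1,\qquad\psi(\tau)>-1\ \Rightarrow\ Z_\tau=-1.$$

Taking $w=\pm1,\pm\mathrm i$ gives $\|Z\|\le2\kappa\sqrt\Delta$. Hence
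$$\sum_\tau Z_\tau^2\le8\kappa^2m,\qquad\Big|\sum_\tau Z_\tau\Big|\le n\|Z\|=o(m).$$

By (4), the residual constructed in Appendix B from $z_i^0=\kappa y/|y|$ is feasible. Its absolute values sum to $(2+o(1))\kappa m$. The negative entries of the maximizer $Z$ therefore have total magnitude at least $(1-o(1))\kappa m$. By Cauchy–Schwarz, there are at least $(1-o(1))m/8$ of them.

With high probability, $|\mathcal G^*|=(2+o(1))m/(1-\delta^2)$, and the number of missing facts is $(\delta+o(1))|\mathcal G^*|$.

If the score threshold is at most $-1$, then at least $(1-o(1))m/8$ unobserved triples are accepted. For $\delta\le1/40$ this exceeds twice the number of missing facts, so at least $(\delta-o(1))|\mathcal G^*|$ of them are false.

If the threshold exceeds $-1$, at most $8\kappa^2m\le(4\kappa^2+o(1))|\mathcal G^*|$ unobserved triples are accepted. At least $(\delta-4\kappa^2-o(1))|\mathcal G^*|$ true facts are then rejected. $\square$
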